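\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\fn}{\widehat f_n}
\newcommand{\Gn}{\widehat G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf A Short Proof of Consistency and the Risk Bound for Demographic Parity-aware Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment rule can be made fairer by limiting the covariance between its decision function and the sensitive attributes. Cui, Su, Yan, Zeng and Zhao (2025) gave a consistency theorem and a risk bound for the resulting kernel estimator. We derive both from one deterministic inequality. The hinge loss becomes positively homogeneous when a coordinate is appended, so a bound on one unit ball controls every decision function. A single convex combination then corrects for the estimated constraint. The proof uses no covering numbers, peeling, variance bounds or Talagrand concentration. It also shows that the risk bound holds without its first term, without the noise condition, and without assuming that the estimator meets the population constraint. We specify the regularity conditions and the constant that the original statements leave open, and give examples showing why this is needed.
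\end{abstract}

\section{Introduction}

Individualized treatment rules (ITRs) assign treatments according to personal characteristics, and are used in medicine and in social policy. Outcome weighted learning \citep{zhao} estimates an ITR with a weighted support vector machine. Because the rule of highest value may disadvantage a protected group, \citet{cui} add a covariance constraint, of the kind used in classification by \citet{zafar}. They call the result a demographic parity-aware ITR (DPA-ITR). Their main theoretical results are consistency (their Theorem 4.2) and a risk bound for Gaussian kernels (their Theorem 4.3). For later approaches to fair treatment rules, see \citet{bian} and \citet{chen}.

The existing theory rests on substantial machinery. \citet{cui} use empirical process techniques for consistency. For the risk bound they follow \citet{zhao} and \citet{ss}, whose analysis combines covering numbers of Gaussian kernel spaces, a variance bound, local Rademacher averages and Talagrand's concentration inequality. \citet{sridharan} bound the estimation error of regularized objectives by a multiple of $\tau/(n\lambda)$, with confidence $1-e^{-\tau}$ and without covering numbers. This is the closest earlier bound to ours. Their proof uses strong convexity and peeling, and their feasible set does not depend on the data. Estimated constraints are treated by \citet{oliveira} through metric regularity and metric entropy.

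In this paper we give a direct proof of both results. It contributes the following.
\begin{itemize}
\item[(i)] Homogeneity replaces localization. The probabilistic work reduces to the textbook Rademacher bound for one unit ball, whose short proof we include.
\item[(ii)] One lemma passes between the empirical and population constraints in either direction. It allows zero tolerance and collinear sensitive attributes.
\item[(iii)] The risk bound has one term fewer and weaker hypotheses than the original, and its constants are explicit.
\end{itemize}

The ingredients are classical. Appending a coordinate to make a positive part homogeneous is familiar from lift zonoids \citep{koshevoy} and neural networks \citep{bach}. The convex combination is the device of \citet{robinson}. What we add is the observation that these two steps suffice here. The supplement of \citet{cui} was not available to us, so our comparisons refer to their main text.

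\section{Preliminaries}

\subsection{Individualized treatment rules}

We observe $n$ independent copies of $(Z,A,R)$, with law $P$ and empirical measure $\Pn$. Here $Z=(X,S)\in\mathbb R^{d}$, $d=p+K$, consists of $p$ covariates and $K$ sensitive attributes. The treatment is $A\in\{-1,1\}$, with $\pi=P(A=1)\in(0,1)$, and the reward $R$ is bounded and nonnegative. Thus
\[
W=\frac{R}{A\pi+(1-A)/2}\in[0,M],
\]
where $M$ depends only on $\pi$ and the bound on $R$. A decision function $f$ assigns the treatment $\mathrm{Sgn}f(Z)=2I\{f(Z)>0\}-1$. Its risk and $\phi$-risk are
\[
\cR(f)=E[W I\{A\ne \mathrm{Sgn}f(Z)\}],\qquad \cR_\phi(f)=E[W\{1-Af(Z)\}^+].
\]
Let $\cR^*$ and $\cR_\phi^*$ be their infima over measurable $f$, and let $\widehat\cR_\phi$ be the empirical $\phi$-risk.

\subsection{The demographic parity-aware estimator}

Let $\cK$ be a continuous positive semidefinite kernel. Its reproducing kernel Hilbert space $(\cH,\|\cdot\|)$ is separable, and $f(Z)=\langle f,\Phi\rangle$ with $\Phi=\cK(\cdot,Z)$. We write $|\cdot|$ for the Euclidean norm and assume
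\begin{equation}\tag{C1}
E[(1+|S|^2)\{1+\cK(Z,Z)\}]<\infty .
\end{equation}
Put $S^\circ=S-ES$. The population and empirical covariances are
\[
Gf=E\{S^\circ f(Z)\},\qquad \Gn f=\Pn\{(S-\Pn S)f(Z)\}.
\]
Fix tolerances $c_1,\dots,c_K\ge0$, a slack $C_0\ge0$ and a penalty $\lambda=\lambda_n>0$. The estimator $\fn$ is the unique solution of
\[
\underset{f\in\cH}{\text{minimize}}\ \ \widehat\cR_\phi(f)+\lambda\|f\|^2
\quad\text{subject to}\quad |(\Gn f)_k|\le c_k+C_0/\sqrt n\ \text{ for all }k.
\]
Since $0$ is feasible, $\lambda\|\fn\|^2\le M$.

Let $V\subset\mathbb R^K$ be the span of the support of $S^\circ$; it is all of $\mathbb R^K$ unless the attributes are collinear. Almost surely, both $G$ and $\Gn$ take values in $V$. Define
\begin{gather*}
Q=\{b\in V:|b_k|\le c_k\text{ for all }k\},\\
\cF_c=\{f\in\cH:Gf\in Q\},\qquad \cR_{\phi,c}=\inf_{f\in\cF_c}\cR_\phi(f).
\end{gather*}
As $\cR_\phi$ is $M$-Lipschitz on $L^1(P)$, this infimum is unchanged on passing to the closure $\overline{\cF}_c$ in $L^1(P)$ or in any stronger topology.

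\section{Methodology}

\subsection{Homogenizing the hinge loss}

For a square-integrable random vector $\xi$ in a separable Hilbert space, let
\[
D_n(\xi)=\sup_{\|v\|\le1}\big|(\Pn-P)\langle v,\xi\rangle^+\big|.
\]
Since $t=t^+-(-t)^+$, we have $\|(\Pn-P)\xi\|\le2D_n(\xi)$.

\begin{lemma}\label{ball}
We have $E D_n(\xi)\le4(E\|\xi\|^2/n)^{1/2}$. If $\|\xi\|\le m$ and $\tau\ge1$, then $D_n(\xi)\le6m\sqrt{\tau/n}$ with probability at least $1-e^{-8\tau}$.
\end{lemma}

The loss has exactly this form in $\mathbb R\oplus\cH$:
\[
W\{1-Af(Z)\}^+=\big\langle(1,f),\,W(1,-A\Phi)\big\rangle^+ .
\]
Put $\Delta=D_n\{W(1,-A\Phi)\}$. Dividing $(1,f)$ by its norm gives, for all $f\in\cH$ at once,
\begin{equation}\label{hom}
|\widehat\cR_\phi(f)-\cR_\phi(f)|\le\Delta\sqrt{1+\|f\|^2}\le\lambda(1+\|f\|^2)+\frac{\Delta^2}{4\lambda}.
\end{equation}
The right side is the ridge penalty plus a term free of $f$. Let $h$ be any feasible function, possibly depending on the data. Apply \eqref{hom} to $\fn$, use the minimality of $\fn$, and apply \eqref{hom} to $h$. This gives
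\begin{equation}\label{basic}
\cR_\phi(\fn)\le J(h)+\frac{\Delta^2}{2\lambda},\qquad\text{where }J(h)=\cR_\phi(h)+2\lambda(1+\|h\|^2).
\end{equation}

The same quantity $D_n$ controls the constraint. Write $S^\circ\Phi=(S^\circ_k\Phi)_{k\le K}\in\cH^K$. From $(\Gn-G)f=(\Pn-P)(S^\circ f)-(\Pn S^\circ)(\Pn f)$ we get
\begin{equation}\label{cov}
|(\Gn-G)f|\le\Gamma(\cK)\|f\|,\qquad \Gamma(\cK)=2D_n(S^\circ\Phi)+2D_n(S^\circ)\,\Pn\|\Phi\|.
\end{equation}

\subsection{Restoring the fairness constraint}

A function in $\cF_c$ may slightly violate the empirical constraint. If every $c_k$ is positive, it suffices to shrink the function towards $0$. To allow $c_k=0$, we shrink it towards a suitable point of a fixed ball.

Let $U\subset\cH$ be the closed unit ball of the space of a reference kernel $\cK_0$. For consistency we take $\cK_0=\cK$. For the risk bound, where the Gaussian bandwidth varies with $n$, we take the Gaussian kernel of bandwidth one. Put $\Gamma=\max\{\Gamma(\cK),\Gamma(\cK_0)\}$. We need some $\rho>0$ such that
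\begin{equation}\tag{C2}
\max_{b\in Q}a^\top b+\max_{u\in U}a^\top Gu\ge\rho|a|\qquad\text{for all }a\in V.
\end{equation}
This is automatic for both kernels used by \citet{cui}.

\begin{lemma}\label{qual}
If every $c_k>0$, then {\upshape(C2)} holds for any kernel, with $\rho=\min_kc_k$. If $\cK_0$ is the linear kernel or a Gaussian kernel on $(x,s)$, then {\upshape(C2)} holds with one $\rho$ for all $c\ge0$.
\end{lemma}

\begin{lemma}\label{repair}
Assume {\upshape(C2)} and $\Gamma\le\rho/2$. Let $T$ be $G$ or $\Gn$, and let $F:\cH\to[0,\infty)$ be convex. For each $f\in\cH$ there is $h\in\cH$ with
\[
Th\in Q,\qquad F(h)\le F(f)+\frac{2}{\rho}\dist(Tf,Q)\sup_UF .
\]
\end{lemma}

If $f\in\cF_c$, then $\dist(\Gn f,Q)\le\Gamma\|f\|$ by \eqref{cov}. Take $T=\Gn$ and $F=J$, and substitute the resulting $h$ into \eqref{basic}. On the event $\Gamma\le\rho/2$, we obtain
\begin{equation}\label{master}
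\cR_\phi(\fn)\le J(f)+\frac{\Delta^2}{2\lambda}+\frac{2\Gamma\|f\|}{\rho}\sup_UJ\qquad\text{for all }f\in\cF_c .
\end{equation}
This is the inequality behind both theorems.

\section{Theoretical results}

We begin with consistency for a fixed kernel.

\begin{theorem}\label{cons}
\textbf{\upshape(Consistency)}
Assume {\upshape(C1)} and {\upshape(C2)}. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then
\[
\cR_\phi(\fn)-\inf_{f\in\overline{\cF}_c}\cR_\phi(f)\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

The conclusion and the range of $\lambda_n$ are those of Theorem 4.2 of \citet{cui}. For a Gaussian kernel, our two conditions ask only that $S$ have finite variance. The original is worded for all distributions and lists no regularity conditions. In that generality it is false: Examples \ref{ex1} and \ref{ex2} in Supplementary Material D show that neither condition can be deleted.

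We turn to the risk bound. Let
\[
\cK(z,z')=\exp(-\sigma^2|z-z'|^2),\qquad \cK_0(z,z')=\exp(-|z-z'|^2).
\]
Suppose that $|S^\circ|\le s_0$. This holds in the original setting, because the geometric noise condition of \citet{ss} is formulated on a compact domain. Lemma \ref{qual} supplies a $\rho>0$ that does not depend on $n$, $\lambda$ or $\sigma$. Put $\kappa=1+s_0^2/\rho^2$ and
\begin{equation}\label{B}
B=\min_{f\in\cF_c}\Big\{\kappa(1+\|f\|^2)+\frac{\cR_\phi(f)-\cR_{\phi,c}}{\lambda}\Big\}.
\end{equation}
The minimum exists by strong convexity. If some $f_c\in\cF_c$ attains $\cR_{\phi,c}$, then simply $B\le\kappa(1+\|f_c\|^2)$.

\begin{theorem}\label{risk}
\textbf{\upshape(Risk Bound)}
Let $|S^\circ|\le s_0$, $q>0$ and $\sigma=\lambda_n^{-1/\{(q+1)(p+K)\}}$. For every $c\ge0$, $n\ge1$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\[
\cR(\fn)-\cR^*\le C\Big(\frac{\tau}{n\lambda_n}+B\lambda_n\Big)+\inf_{f\in\cF_c}\{\cR_\phi(f)-\cR_\phi^*\},
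\]
where $C=100(1+M)^2$.
\end{theorem}

Theorem 4.3 of \citet{cui} has the additional positive term
\[
\lambda_n^{-\frac{2}{2+\nu}+\frac{(2-\nu)(1+\delta)}{(2+\nu)(1+q)}}\,n^{-\frac{2}{2+\nu}}
\]
inside the parentheses. Their inequality therefore follows for all $\delta>0$ and $0<\nu\le2$. They also assume geometric noise, that $\cR_\phi^*$ is attained in $\cH$, and that $\fn\in\cF_c$. We use none of these.

Their main text does not define $B$. We read $B\lambda_n$ as the cost of the ridge penalty at the constrained optimum, and \eqref{B} makes this precise without assuming that an optimum exists. The factor $\kappa$ does not depend on $n$, and may be moved from $B$ into $C$. Some factor of this kind is unavoidable, even under all the original hypotheses (Example \ref{ex3}). Like any bound on a norm in $\cH$, the number $B$ can vary with the bandwidth. When it stays bounded, as the rate calculation of \citet{cui} presumes, the choice $\lambda_n=n^{-1/2}$ makes the first term of our bound $O(n^{-1/2})$ for every $q$.

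\section{Concluding remarks}

We have obtained consistency and the risk bound for DPA-ITR from homogeneity and one convex combination. The argument uses only the linearity of the fairness proxy and a bound of the form \eqref{cov}, so it also applies to the nonlinear proxy of \citet{cui}. That proxy is $\Cov\{\bar F_k(S_k),f(Z)\}$, where $\bar F_k(t)=P(S_k>t)$. Its estimator substitutes the empirical survival function, whose uniform error is $O_p(n^{-1/2})$. Thus \eqref{cov} again holds with a coefficient of order $O_p(n^{-1/2})$. For positive tolerances, the proof of Theorem \ref{cons} then applies with $V=\mathbb R^K$.

It would be useful to bound $B$ under smoothness conditions on the optimal fair rule. We have not addressed this approximation problem.

\section*{Supplementary material}

Parts A--C contain the proofs. Part D is not used in them. We quote two standard facts about the space $\cH_\sigma$ of the kernel $\exp(-\sigma^2|z-z'|^2)$ \citep[Theorem 4.63 and Proposition 4.46]{sc}.
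\begin{itemize}
\item[(G1)] $\cH_\sigma$ is dense in $L^2(\mu)$ for every finite Borel measure $\mu$ on $\mathbb R^d$.
\item[(G2)] If $\sigma\ge1$, then $\cH_1\subset\cH_\sigma$ and $\|u\|^2_{\cH_\sigma}\le\sigma^d\|u\|^2_{\cH_1}$.
\end{itemize}
We also use the inequality of \citet{mcd}. If changing any one of $n$ independent variables changes a function of them by at most $m/n$, then the function exceeds its mean by more than $t$ with probability at most $\exp(-2nt^2/m^2)$.

\subsection*{A. Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{ball}]
This is the usual argument \citep{lt,bm}. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs. Comparison with an independent copy of the sample gives, for either choice of sign,
\[
E\sup_{\|v\|\le1}\pm(\Pn-P)\langle v,\xi\rangle^+\le\frac2nE\sup_{\|v\|\le1}\sum_{i}\varepsilon_i\langle v,\xi_i\rangle^+ .
\]
The positive parts on the right can be removed one at a time, because for bounded families $a_v$ and $b_v$,
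\begin{align*}
E\sup_v(a_v+\varepsilon_ib_v^+)&=\tfrac12\sup_{v,w}(a_v+a_w+b_v^+-b_w^+)\\
&\le\tfrac12\sup_{v,w}(a_v+a_w+|b_v-b_w|)=E\sup_v(a_v+\varepsilon_ib_v).
\end{align*}
What remains is $(2/n)E\|\sum_i\varepsilon_i\xi_i\|\le2(E\|\xi\|^2/n)^{1/2}$. The two one-sided suprema are nonnegative, so $D_n(\xi)$ is at most their sum. This proves the first claim. The second follows from McDiarmid's inequality with $t=2m\sqrt{\tau/n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{qual}]
Both maxima in (C2) are nonnegative. For the first claim, take $b=\rho a/|a|$. For the second, suppose that the seminorm $a\mapsto\max_Ua^\top Gu$ vanishes at $a\in V$. Then $a^\top S$ is uncorrelated with every function in the space of $\cK_0$. But $a^\top S$ lies in the $L^2(P)$ closure of that space, trivially for the linear kernel and by (G1) for a Gaussian kernel. Hence $a^\top S^\circ=0$ almost surely, so $a\perp V$ and $a=0$. The seminorm is therefore a norm on the finite-dimensional space $V$, and (C2) follows.
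\end{proof}

\begin{proof}[Proof of Lemma \ref{repair}]
Let $t=2\dist(Tf,Q)/\rho$. The set $T(U)$ is a possibly degenerate ellipsoid, so $(1+t)Q+tT(U)$ is a compact convex subset of $V$. By (C2) and \eqref{cov} for $\cK_0$, its support function at $a\in V$ is at least
\[
\max_{b\in Q}a^\top b+t(\rho-\Gamma)|a|\ \ge\ \max_{b\in Q}a^\top b+\dist(Tf,Q)|a|\ \ge\ a^\top Tf .
\]
The set therefore contains $Tf$; write $Tf=(1+t)b+tTu$ with $b\in Q$ and $u\in U$. Then $h=(f-tu)/(1+t)$ satisfies $Th=b$. Since $F$ is convex and nonnegative, $F(h)\le F(f)+tF(-u)$, and $-u\in U$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{cons}}

By (C1) and Lemma \ref{ball}, both $\Delta$ and $\Gamma$ are $O_p(n^{-1/2})$. We may therefore work on the event $\Gamma\le\rho/2$. Also $\sup_UJ\le M(1+E\|\Phi\|)+4\lambda_n$ is bounded. For each fixed $f\in\cF_c$, inequality \eqref{master} now gives $\cR_\phi(\fn)\le\cR_\phi(f)+o_p(1)$. Hence $\cR_\phi(\fn)\le\cR_{\phi,c}+o_p(1)$.

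Conversely, $\Gn\fn$ lies in $\{b\in V:|b_k|\le c_k+C_0/\sqrt n\text{ for all }k\}$, and these compact sets decrease to $Q$. Since $\|\fn\|^2\le M/\lambda_n$, \eqref{cov} gives
\[
\dist(G\fn,Q)\le\Gamma\sqrt{M/\lambda_n}+o(1)=o_p(1).
\]
Lemma \ref{repair} with $T=G$ and $F=\cR_\phi$ yields $h\in\cF_c$ with $\cR_{\phi,c}\le\cR_\phi(h)\le\cR_\phi(\fn)+o_p(1)$. \qed

\subsection*{C. Proof of Theorem \ref{risk}}

Let $f$ attain \eqref{B}, and put $\epsilon=\tau/(n\lambda)+B\lambda$. Since $\cR\le M$, we may assume $24\epsilon\le1$. Then $\lambda\le1$, because $B\ge1$, and so $\sigma\ge1$. Every $u\in U$ has $|u|\le1$ pointwise, and $\lambda\|u\|^2\le\lambda\sigma^d\le1$ by (G2). Thus $\sup_UJ\le2M+4$.

Apply Lemma \ref{ball} to the four vectors that define $\Delta$ and $\Gamma$, noting that $\|\Phi\|=1$ for both kernels. With probability at least $1-4e^{-8\tau}\ge1-e^{-\tau}$,
\[
\Delta^2\le72M^2\tau/n,\qquad\Gamma\le24s_0\sqrt{\tau/n}.
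\]
On this event,
\[
\frac{2\Gamma}{\rho}\sqrt{1+\|f\|^2}\le48\sqrt{B\tau/n}\le24\epsilon\le1 .
\]
In particular $\Gamma\le\rho/2$. Since $J(f)\le\cR_{\phi,c}+2B\lambda$, inequality \eqref{master} gives
\[
\cR_\phi(\fn)-\cR_{\phi,c}\le2\epsilon+36M^2\epsilon+24(2M+4)\epsilon\le C\epsilon .
\]

It remains to apply the known inequality $\cR(g)-\cR^*\le\cR_\phi(g)-\cR_\phi^*$ \citep{zhang,zhao} to $g=\fn$. For completeness, let $w_\pm=E\{WI(A=\pm1)\mid Z\}$ and $t=g(Z)$. Then
\[
w_+(1-t)^++w_-(1+t)^+\ge2\min(w_+,w_-)+|w_+-w_-|\,I\{\mathrm{Sgn}\,t\ne\mathrm{Sgn}(w_+-w_-)\},
\]
with equality at $t=\mathrm{Sgn}(w_+-w_-)$. The left side has mean $\cR_\phi(g)$. The two terms on the right have means $\cR_\phi^*$ and $\cR(g)-\cR^*$. \qed

\subsection*{D. The role of the conditions}

In each example $K=1$ and $\pi=1/2$, and the slack $C_0$ is any fixed number.

\begin{example}[Consistency can fail without (C2)]\label{ex1}
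Let $X,S,A$ be independent fair signs. Take $R=I(A=X)$, $\cK(z,z')=xx'$ and $c=0$. For $f=\beta x$ we have $Gf=0$ and $\cR_\phi(f)=(1-\beta)^+$, so $\cR_{\phi,c}=0$. The empirical constraint is $|\beta N_n|\le C_0$, where $N_n=\sqrt n\,\widehat{\Cov}(S,X)$ is asymptotically standard normal. Hence $\cR_\phi(\fn)\ge1/2$ on the event $|N_n|>2C_0$, whose probability has a positive limit.
\end{example}

\begin{example}[Consistency can fail without (C1)]\label{ex2}
Let $X_1,X_2,Y,A$ be independent, where $X_1,Y,A$ are fair signs and $X_2$ is a positive integer with $P(X_2\ge j)=j^{-3/2}$. Take $S=X_1+YX_2$, which is integrable, and
\[
R=I(A=X_1),\quad \cK(z,z')=x_1x_1'+I(x_2=x_2'),\quad c=1/2,\quad\lambda_n=n^{-9/10}.
\]
For $f=\beta x_1+v(x_2)$ we have $Gf=\beta$ and $\cR_\phi(f)\ge1-\beta$. Thus $\cR_{\phi,c}=1/2$.

Let $m$ be the largest observed value of $X_2$. With probability tending to one, $m\ge n^{3/5}$ and $m$ occurs only once, since a tie at or above $n^{3/5}$ has probability $O(n^{-2/5})$. Then $|\Gn I(x_2=m)|=\{m+O_p(1)\}/n$, while $\Gn x_1\to1$. So $h=x_1+tI(x_2=m)$ satisfies $\Gn h=0$ for some $t=O_p(n^{2/5})$. We have $\cR_\phi(h)\le|t|m^{-3/2}=o_p(1)$ and $\lambda_n\|h\|^2=o_p(1)$. The kernel is bounded, so $\Delta=O_p(n^{-1/2})$, and \eqref{basic} gives $\cR_\phi(\fn)\to0\ne\cR_{\phi,c}$ in probability.
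\end{example}

\begin{example}[The factor $\kappa$ cannot be deleted]\label{ex3}
Fix $\lambda<1/10$ and the corresponding Gaussian kernel. For large $n$ put $r=n^{-1/4}$, $c=r^{3/2}$ and $\tau=n\lambda^2$. Let $X,Y,A$ be independent fair signs, $S=rY$ and $R=I(A=X)\{1+I(X=1)\}$. The two optimal treatment regions are at distance $2$, so the geometric noise condition holds for every $q$.

On the four support points, the functions $x$ and $1$ are eigenvectors of the Gram matrix, with eigenvalues at least $1-e^{-4}$. Both therefore have interpolants of squared norm at most $5$. The interpolant $f_c$ of $x$ lies in $\cF_c$ and has zero $\phi$-risk. Since $\|\fn\|$ is bounded, $\fn(x,r)-\fn(x,-r)=O(r)$. Hence $G\fn=O(r^2)$, and $\fn\in\cF_c$ for every sample once $n$ is large. All the original hypotheses hold.

Consider the event that the empirical law of $(X,Y,A)$ equals a prescribed attainable law within $O(1/n)$ of $(1+\lambda xy)/8$. The latter has relative entropy at most $\log(1+\lambda^2)<\lambda^2$ with respect to the uniform law. By Stirling's formula, the event has probability greater than $e^{-\tau}$ for large $n$. On it,
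\[
\Gn\fn=r\big[\lambda\{\fn(1,r)-\fn(-1,r)\}/2+o(1)\big].
\]
The constraint makes this $o(r)$, so the four values of $\fn$ differ by $o(1)$. If the rule were not constant, all four would be $o(1)$, and the objective would be at least $3/2-o(1)$. But the interpolant of $1$ is feasible, with objective at most $1+5\lambda+o(1)$. So the rule is constant, and $\cR(\fn)-\cR^*\ge1/2$.

With $B=6\ge1+\|f_c\|^2$, the original bound equals $C\{7\lambda+o(1)\}$. If $C$ depends on neither $c$ nor $P$, this is less than $1/2$ for small $\lambda$ and large $n$. Thus $B$ or $C$ must reflect the conditioning of the constraint. \citet{guigues} make a related observation for general stochastic programs.
\end{example}

\end{document}
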